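# Polynomial-Time Design of Exactly Age-Optimal Open-Loop Schedulers for Two Sources with Packet Error Rates Bounded Away from One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server without channel feedback must fix in advance the order in which it polls its sources. For two sources with heterogeneous random service times and packet errors, Liyanaarachchi, Ulukus and Akar construct cyclic schedules whose weighted age of information (AoI) is within any prescribed $\epsilon>0$ of the infimum over cyclic schedules. We show that the exact optimum can be computed efficiently. Suppose that the weights, the first two service time moments and the drop probabilities $p_1,p_2<1$ are rational, with total bit length $L$, and let $\Gamma=1/(1-\max_np_n)$. We give a deterministic algorithm whose running time is polynomial in $L$ and $\Gamma$. It returns two $O(L)$-bit integers describing a cyclic schedule that is optimal among all non-idling open-loop schedules, including aperiodic and randomized ones. The cycle length is at most a fixed power of $L+\Gamma+\kappa$, where $\kappa$ is the ratio of the larger optimal transmission frequency to the smaller. The main tool is an effective form of Mahler's method for a sum of two Hecke–Mahler series, with bounds that are uniform in the two bases.

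## 1 Introduction

A remote monitor is useful only if its knowledge of the monitored sources is recent. The age of information (AoI) of a source is the time elapsed since the generation of its freshest delivered update [1]. When several sources share a channel, a standard objective is the weighted sum of their average ages. Age-aware schedulers pursue this objective by tracking deliveries. An *open-loop* scheduler uses only statistical information. The simplest one is *cyclic*: it repeats a finite pattern and needs $O(1)$ operations per transmission.

Liyanaarachchi, Ulukus and Akar [2, 3] study cyclic schedulers with heterogeneous service times and packet errors. Their optimality theorem concerns two sources. Their near-optimal two source scheduler (NOTS) scans a grid of transmission ratios with resolution $1/\alpha$, and comes within $O(1/\alpha)$ of the infimum over cyclic schedules. This leaves open how long an optimal pattern must be, and whether one can be found efficiently.

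The difficulty is that, with packet errors, the cost has a corner at every rational transmission ratio. Convexity does not bound the denominator of the minimizing ratio. Even knowing that an optimal cycle exists gives no bound on the time needed to find it.

We consider two sources with rational parameters of total bit length $L$, and write $\Gamma=1/(1-\max_np_n)$ for the larger mean number of attempts per delivery. Our contributions are the following.

- We compute an exactly optimal non-idling open-loop schedule in $(L+\Gamma)^{O(1)}$ bit operations (Theorem 1). This is polynomial time whenever the drop probabilities are at most $1-1/L^{O(1)}$. The drop probabilities are part of the input, and the weights and service times may be exponentially far apart.
- We bound the optimal cycle length by $(L+\Gamma+\kappa)^{C}$, where $\kappa\ge1$ is the ratio of the two optimal transmission frequencies and $C$ is an effective absolute constant. The length can be $\Omega(L)$ while $\Gamma$ and $\kappa$ stay bounded.
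- We derive both results from a uniform bound on the denominator of the point at which a two-base Hecke–Mahler function with rational data crosses a rational level (Theorem 2).

Our exponents are large and have not been optimized.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 reduces the problem to one variable. Section 5 presents the scheduler and the main theorems. Section 6 proves the denominator bound, Section 7 treats very unequal frequencies, and Section 8 concludes.

## 2 Related Work

Age-aware policies for unreliable channels are analyzed in [4]. On the open-loop side, Eywa [5] constructs almost uniform schedules for identical deterministic service times, and [6] finds the optimal two-source cyclic schedule in the absence of errors. The closest work to ours is [2, 3], from which we take the model and the principle of spreading the two sources evenly. Open-loop selection of blocklengths for a single source is studied in [7].

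The optimality of evenly spread, or balanced, sequences is classical in queueing control [8, 9]. Convex costs with a corner at every rational also appear in statistical physics [10]. Optimal balanced routing to two exponential queues is computed numerically in [11], and [12] proves periodicity of the optimum for deterministic two-queue polling. Section 4 adapts these ideas, and we claim no novelty for the use of balanced patterns.

The derivative of our cost consists of two Hecke–Mahler series. The transcendence theory of such series begins with Mahler [13] and Loxton and van der Poorten [14], and continues in [15, 16, 17]. We use their device of an auxiliary polynomial along a continued fraction expansion.

Laurent and Nogueira [18] apply that theory to show that contracted rotations with algebraic parameters have rational rotation numbers. For rational parameters with contraction factor $a/b$ and $b>a^{(1+\sqrt5)/2}$, they bound the denominator by a quantity exponential in the bit length. Section 6.1 follows their use of Liouville's inequality. The new ingredient here is a non-vanishing argument with polynomial bounds for two arbitrary rational bases. We also use Matveev's theorem [19], and the idea of splitting a sparse polynomial at gaps in its exponents [21, 22].

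## 3 System Model

A server polls sources $n=1,2$ without idling. The polled source generates a fresh packet. Its service time has mean $s_n>0$ and second moment $q_n$, and it is dropped with probability $p_n\in[0,1)$. All service times and drops are independent.

The age $\Delta_n(t)$ grows at unit rate. When a source-$n$ packet is delivered, the age falls to the service time of that packet. We take $\Delta_n(0)=s_n$. The weights $w_n$ are positive and sum to one.

An *open-loop schedule* is a possibly random sequence $\sigma_1,\sigma_2,\ldots\in\{1,2\}$ that is independent of the service times and drops. If the $k$th transmission ends at time $T_k$, the weighted AoI is
$$
\limsup_{k\to\infty}\frac{\mathbb E\int_0^{T_k}(w_1\Delta_1(t)+w_2\Delta_2(t))\,dt}{\mathbb E[T_k]}.
$$
For a cyclic schedule this is the weighted AoI of [2].

For positive integers $\alpha_1,\alpha_2$ with sum $K$, the *balanced pattern* has $\sigma_t=2$ exactly when $\lfloor t\alpha_2/K\rfloor>\lfloor(t-1)\alpha_2/K\rfloor$. It serves source $n$ exactly $\alpha_n$ times per cycle, and a single counter modulo $K$ generates it.

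## 4 AoI Analysis

Fix a deterministic schedule, and let $N_n(j,t)$ count the indices $r\in[j,t)$ with $\sigma_r=n$. At the start of transmission $t$, the age of source $n$ is the service time of its last delivered packet (or its initial age), plus all later service times. Transmission $j<t$ is among the later ones with probability $p_n^{N_n(j,t)}$, where $0^0=1$. Hence
$$
\mathbb E\int_0^{T_k}\Delta_n=\sum_{t\le k}\Big(s_ns_{\sigma_t}+\frac{q_{\sigma_t}}2\Big)+\sum_{j<t\le k}s_{\sigma_j}s_{\sigma_t}p_n^{N_n(j,t)}.\tag{1}
$$

### 4.1 Cyclic Schedules

Put $\ell(i,m)=s_1i+s_2m$, $a=w_1s_2^2(1-p_1)^2$, $b=w_2s_1^2(1-p_2)^2$, and
$$
\gamma_1=\frac{q_1}2+\frac{w_1s_1^2p_1}{1-p_1}+w_2s_1s_2\frac{1+p_2}{1-p_2}.
$$
Define $\gamma_2$ by exchanging the sources. For positive reals $\alpha_1,\alpha_2$ with $\theta=\alpha_2/\alpha_1$, let
$$
J(\theta)=w_1s_1+w_2s_2+\frac{\gamma_1\alpha_1+\gamma_2\alpha_2+\sum_{i,m\ge1}\big[ap_1^{i-1}(i\alpha_2-m\alpha_1)_++bp_2^{m-1}(m\alpha_1-i\alpha_2)_+\big]}{\ell(\alpha_1,\alpha_2)}.
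$$

**Lemma 1.** A pattern in which source $n$ appears $\alpha_n\ge1$ times has weighted AoI at least $J(\alpha_2/\alpha_1)$. Equality holds for the balanced pattern.

**Proof.** We evaluate the last sum in (1) per cycle, for $n=1$. The pairs $(\sigma_j,\sigma_t)=(1,1),(1,2),(2,1)$ give geometric series, with respective totals
$$
\frac{\alpha_1s_1^2p_1}{1-p_1},\qquad \frac{\alpha_2s_1s_2p_1}{1-p_1},\qquad \frac{\alpha_2s_1s_2}{1-p_1}.
$$
Let $R_{r,i}$ count the 2's between the $r$th and $(r+i)$th appearances of source 1. Two 2's separated by $N$ ones lie together in $(i-N)_+$ such windows, and $p_1^N=(1-p_1)^2\sum_ip_1^{i-1}(i-N)_+$. The pairs $(2,2)$ therefore contribute
$$
s_2^2(1-p_1)^2\sum_{i\ge1}p_1^{i-1}\sum_{r=1}^{\alpha_1}\binom{R_{r,i}}2 .
$$
Now $\binom R2=\sum_{m\ge1}(R-m)_+$ and $\sum_rR_{r,i}=i\alpha_2$. Thus the inner sum is at least $\sum_m(i\alpha_2-m\alpha_1)_+$, with equality if the $R_{r,i}$ differ by at most one as $r$ varies. Source 2 is symmetric.

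In the balanced pattern, the positions of each source form a rounded arithmetic progression. So equality holds for both sources and all window lengths. ∎

### 4.2 General Open-Loop Schedules

**Lemma 2.** Every open-loop schedule has weighted AoI at least $J^*=\inf_{\theta>0}J(\theta)$.

**Proof.** Let a word $\sigma$ of length $k$ have expected weighted area $c(\sigma)$ and expected duration $\tau(\sigma)$. It suffices to prove $c(\sigma)\ge J^*\tau(\sigma)-O(k^{3/4})$ uniformly in $\sigma$, and then average. We may assume $c(\sigma)\le J^*\tau(\sigma)=O(k)$.

Each of $\sum_{j\le k}p_n^{N_n(j,k+1)}$ and $\sum_{t\le k}p_n^{N_n(1,t)}$ has square at most $k+2\sum_{j<t\le k}p_n^{N_n(j,t)}$. By (1), both sums are $O(\sqrt k)$.

Append $r=\lceil k^{1/4}\rceil$ copies of $[1,2]$ to $\sigma$, and repeat the resulting pattern. Per cycle, the first sum in (1) grows by $O(r)$. The new pairs $(j,t)$ for which $[j,t)$ contains a whole appended block contribute $O(k^2\max_np_n^r)$. Every other new pair has an endpoint in an appended block, and these pairs contribute $O(r^2+r\sqrt k)$. Lemma 1 now gives $J^*\tau(\sigma)\le c(\sigma)+O(k^{3/4})$. ∎

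## 5 Cyclic Scheduling for Two Sources

### 5.1 Exact Two Source Scheduler (ETS)

We call $m/i$ the *slope* of the lattice point $(i,m)$, and identify a reduced fraction with its lattice point. For $i,m\ge1$, define the *masses*
$$
\mu_1(i,m)=ap_1^{i-1}\ell(i,m),\qquad \mu_2(i,m)=bp_2^{m-1}\ell(i,m).
$$
Normalizing $\ell(\alpha_1,\alpha_2)=1$ shows that $J$ is convex in the utilization $s_2\alpha_2$, which increases with $\theta$. Its one-sided derivatives in the utilization are $F(\theta\pm)/(s_1s_2)$, where
$$
F=\gamma+F_1-F_2,\quad \gamma=s_1\gamma_2-s_2\gamma_1,\quad F_1(\theta)=\sum_{m/i<\theta}\mu_1(i,m),\quad F_2(\theta)=\sum_{m/i>\theta}\mu_2(i,m).
$$
We say that an increasing function $\Phi$ *crosses* $\rho$ at $\theta$ if $\Phi(\theta-)\le\rho\le\Phi(\theta+)$. The minimizers of $J$ are exactly the points where $F$ crosses zero.

For $\theta\ge1$ we have $F(\theta+)\ge\gamma+as_2\lfloor\theta\rfloor-F_2(1+)$. This and the symmetric bound show that a minimizer $\theta^*$ exists. For rational data they also give
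$$
\kappa:=\max(\theta^*,1/\theta^*)\le2^{O(L)}.
$$

If $p_1=p_2=0$, then $F$ is a step function with jumps only at integers and their reciprocals. Binary search finds an optimal jump point, in agreement with [6]. From now on we assume $p_1+p_2>0$. Then $F$ is strictly increasing and $\theta^*$ is unique.

> **Algorithm 1 (Stern–Brocot search).** Start with $u=(1,0)$ and $u'=(0,1)$, and repeat:
> 1. Set $v=u+u'$ and evaluate $F(v-)$ and $F(v+)$.
> 2. If $F(v+)<0$, set $u=v$. If $F(v-)>0$, set $u'=v$.
> 3. If neither holds, return $(\alpha_1,\alpha_2)=v$.

As an example, take deterministic unit service times, $p_1=p_2=1/2$ and $(w_1,w_2)=(0.3,0.7)$. Then $F(1+)=7w_1-5w_2<0$ and $F(2-)=12w_1-\frac{11}3w_2>0$. At slope $3/2$ the one-sided values are $\frac{79}9w_1-\frac{211}{49}w_2<0$ and $\frac{89}9w_1-\frac{191}{49}w_2>0$. Hence $[1,2,1,2,2]$ is optimal.

ETS runs Algorithm 1, except for very large $\kappa$, where it uses the procedure of Section 7.

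**Theorem 1.** Let $s_n,q_n,p_n,w_n$ be rational, with total bit length $L$, and let $\Gamma=1/(1-\max_np_n)$. In $(L+\Gamma)^{O(1)}$ bit operations, ETS returns positive integers $\alpha_1,\alpha_2$ of $O(L)$ bits whose balanced pattern minimizes the weighted AoI over all open-loop schedules. Moreover, for an effective absolute constant $C$,
$$
\alpha_1+\alpha_2\le(L+\Gamma+\kappa)^C,\qquad \kappa=\max(\alpha_1/\alpha_2,\alpha_2/\alpha_1).
$$

**Remark 1.** The dependence of the length on $L$ is necessary. Take $s_1=s_2=q_2=1$ and $p_n=w_n=1/2$, and let $\phi$ be the golden ratio. At $q_1=1$, symmetry gives $F(\phi)>0$. Since $q_1$ enters $F$ only as $-q_1/2$, some $q_1>1$ of $O(t)$ bits gives $|F(\phi)|\le2^{-t}$. If $\theta^*$ has denominator $d$, a convergent of $\phi$ with denominator $O(d)$ lies strictly between $\theta^*$ and $\phi$. Its mass is $2^{-O(d)}$ and is at most $|F(\phi)|$. Hence $d=\Omega(t)$, while $\Gamma$ and $\kappa$ stay bounded.

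**Remark 2.** For fixed real data, stop Algorithm 1 when the coordinates of $v$ sum to more than $K$. If it has not already returned the optimum, then between $u$ and $u'$ the value $|F|$ is at most the total mass strictly between them. This mass is $e^{-\Omega(K)}$. So a pattern of length at most $K$ has optimality gap $e^{-\Omega(K)}$, compared with the $O(1/K)$ guarantee of NOTS.

### 5.2 Proof of Optimality

Let $W=C_0(L+\lceil\Gamma\rceil)$, with $C_0$ a large absolute integer. Multiply $F$ by a positive integer and rescale $\ell$. We may then assume that $\gamma$, $a$, $b$, the coefficients of $\ell$, and $A=a/p_1$ and $B=b/p_2$ (when defined) are integers of absolute value at most $e^W$. We also have $p_n\le e^{-1/W}$, and both $\kappa$ and the denominators of the $p_n$ are at most $e^W$.

At $\theta=m/i$, group the terms of $F_1(\theta\pm)$ by their first coordinate $r+ti$, where $1\le r\le i$. For fixed $r$, the sum of $\ell$ over a group is an integer-valued quadratic in $t$. The total for $r$ is therefore $ap_1^{r-1}\psi_r(p_1^i)/(1-p_1^i)^3$, with $\psi_r$ an explicit integer polynomial of degree at most two. Writing $\operatorname{den}$ for the denominator, we get
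$$
\operatorname{den}F_1(\tfrac mi\pm)\le e^{4Wi},\qquad \operatorname{den}F_2(\tfrac mi\pm)\le e^{4Wm}.\tag{2}
$$
The first value is computable in time polynomial in $W$, $i$ and $\log m$, and the second symmetrically.

The key step is the following result, which is proved in Section 6.

**Theorem 2.** There are effective absolute constants $C,W_0$ with the following property. Let $W\ge W_0$ be an integer, and let $x,y\in(0,e^{-1/W}]$ be rationals with denominators at most $e^W$. Let $A\ge1$ and $B\ge0$ be integers, and let $\ell$ be a linear form with positive integer coefficients, all these integers being at most $e^W$. With $i,m$ ranging over the positive integers, put
$$
\Phi(\theta)=A\sum_{m/i<\theta}\ell(i,m)x^i-B\sum_{m/i>\theta}\ell(i,m)y^m .
$$
Let $\rho$ be rational with $\operatorname{den}\rho\le e^h$, where $1\le h\le e^W$. If $\Phi$ crosses $\rho$ at $\theta^*\in[1/W,W]$, then $\theta^*$ is rational and $\operatorname{den}\theta^*\le W^Ch$.

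If $p_1p_2>0$, apply Theorem 2 with $(x,y)=(p_1,p_2)$, $\rho=-\gamma$, $h=1$, and $W+\lceil\kappa\rceil$ in place of $W$. If $p_2=0$, either $1/\theta^*$ is an integer or $F_2$ is a constant integer near $\theta^*$. In the latter case absorb $F_2$ into $\rho$, and take $B=0$ and $y=x$. The case $p_1=0$ is symmetric.

In every case $\theta^*=\alpha_2/\alpha_1$ with
$$
\alpha_1+\alpha_2\le(W+\kappa)^{O(1)}\le2^{O(L)}.\tag{3}
$$
Lemmas 1 and 2 show that its balanced pattern is optimal. Algorithm 1 reaches $\theta^*$ in fewer than $\alpha_1+\alpha_2$ steps, through fractions with no larger entries. It therefore takes $(W+\kappa)^{O(1)}$ bit operations. Section 7 removes $\kappa$ from this running time and completes the proof of Theorem 1.

## 6 Bounding the Pattern Size

This section proves Theorem 2. The mass of $(i,m)$ is now $\ell(i,m)(Ax^i+By^m)$, and (2) holds for the two sums in $\Phi$. At most $Wi$ points with first coordinate $i$ have slope in $[1/W,W]$, and each has mass at most $4Wie^{2W-i/W^2}$. Hence
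$$
\text{mass}\{(i,m):i\ge I,\ 1/W\le m/i\le W\}\le\exp(W^2-I/W^3).\tag{4}
$$

Write $v=(i(v),m(v))$ and $\delta(v)=i(v)\theta-m(v)$. We use the following standard facts [23] about the convergents $u_k=(i_k,m_k)$ of $\theta$:

- Consecutive convergents form a basis of $\mathbb Z^2$, and $\theta$ lies between them.
- We have $1/(i_k+i_{k+1})<|\delta(u_k)|\le1/i_{k+1}$.
- If $v\in\mathbb Z^2\setminus\{0\}$ and $|i(v)|<i_{k+1}$, then $|\delta(v)|\ge|\delta(u_k)|$.

### 6.1 Reduction to Bounded Partial Quotients

**Lemma 3.** Let $\Phi$ be as in Theorem 2, and let $\theta\in[1/W,W]$ be irrational. Suppose that $i_{k+1}\le Wi_k$ for all $k\ge r$, and that $h=i_r\le e^{W/2}$. Then every rational $\rho$ with $\operatorname{den}\rho\le e^h$ satisfies $|\Phi(\theta)-\rho|\ge\exp(-W^Ch)$, where $C$ is an effective absolute constant.

**Proof of Theorem 2 from Lemma 3.** Let $u_k\ne\theta^*$ be a positive convergent of $\theta^*$, and evaluate $|\Phi-\rho|$ at $u_k$ on the side facing $\theta^*$. The value is positive, so by (2) it is at least $\exp(-h-8W^2i_k)$. It is at most the mass between $u_k$ (excluded) and $\theta^*$ (included), where all points have $i\ge i_{k+1}$. By (4),
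$$
i_{k+1}\le W^6\max(i_k,h).
$$
This also holds if $u_0$ has slope zero, since then $i_1\le W$.

If all $i_k<h$, we are done. Otherwise let $r$ be the first index with $i_r\ge h$, so that $i_r\le W^6h$. Replace $W$ by $W^6$ and $h$ by $i_r$. Now $i_{k+1}\le Wi_k$ for $k\ge r$, and $h\le e^{W/2}$.

Suppose that $\theta^*$ is irrational or has denominator above $W^{C+6}h$. Choose $k$ with $W^{C+4}h<i_k\le W^{C+5}h$. Keep the partial quotients of $\theta^*$ through index $k+1$ and continue with ones, obtaining an irrational $\theta$. Both numbers lie strictly between $u_k$ and $u_{k+1}$. Thus (4) gives $|\Phi(\theta)-\rho|\le\exp(W^2-W^{C+1}h)$, contrary to Lemma 3. ∎

### 6.2 Scales

To prove Lemma 3, assume that $\varepsilon=|\Phi(\theta)-\rho|<\exp(-W^Ch)$.

Call a quantity *tame* if its absolute value is at most a fixed absolute power of $W$. A *scale* is an index $k$ for which $Q=i_k$ lies in $[W^ch,W^{2c}h]$. Finitely many tame bounds occur below, and their exponents depend on neither $c$ nor $C$. We fix these exponents first, then $c$, then $C$, and finally $W_0$. Consequently:

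- $Q/h$ exceeds each of the tame bounds, and $Q\le e^W$.
- $\varepsilon<e^{-DQ}$ for each tame bound $D$.
- For a tame $S>1$, there are three scales whose successive ratios of $Q$ lie in $[S,WS]$.

At scale $k$, let $|v|$ be the sum of the absolute values of the coordinates of $v$ in the basis $u_k,u_{k+1}$. Every nonzero integer vector of tame norm satisfies
$$
\frac Q{2W|v|}\le|i(v)|\le WQ|v|,\qquad \frac1{2W^2|v|}\le Q|\delta(v)|\le|v|,\qquad |m(v)|\ge\frac Q{4W^2|v|}.\tag{5}
$$
The upper bounds are immediate. They give $|\delta(v)|<1/(2Wh)<|\delta(u_r)|$, so $i_j\le|i(v)|<i_{j+1}$ for some $j\ge r$. Hence $|i(v)\delta(v)|\ge1/(2W)$. Together with $m(v)=\theta i(v)-\delta(v)$, this gives the lower bounds.

Through these coordinates, a pair $g=(v,v')$ is a vector in $\mathbb Z^4$, with $|g|=|v|+|v'|$. Put
$$
\xi=(x^{i_k},x^{i_{k+1}},y^{m_k},y^{m_{k+1}}),\qquad\text{so that}\qquad \xi^g=x^{i(v)}y^{m(v')}.
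$$
With $\mathbb N=\{0,1,\ldots\}$, we have
$$
e^{-W^3Q|g|}\le\xi^g\le e^{-Q|g|/W^2}\qquad(g\in\mathbb N^4).\tag{6}
$$
For a power series $E=\sum c_gX^g$ in four variables, let $\|E\|=\sum|c_g|2^{-|g|}$. This norm is submultiplicative. We will use
$$
\sum_{|g|\ge N}|c_g|\xi^g\le\|E\|e^{-NQ/W^3},\qquad \operatorname{den}f(\xi)\le e^{2W^3Q\deg f}\quad(f\in\mathbb Z[X]).\tag{7}
$$

### 6.3 The Auxiliary Series

**Lemma 4.** For every tame $D_1$ there is a tame $N_0\ge D_1$ such that the following holds at every scale. Let $\Lambda$ consist of all integer vectors in the span of some integer vectors $g$ with $|g|\le D_1$ and $\xi^g=1$. The case $\Lambda=\{0\}$ is allowed. Call the cosets of $\Lambda$ *classes*. Then there is $E\in\mathbb Z[[X]]$ with
$$
\|E\|\le e^{N_0},\qquad |E(\xi)|\le e^{N_0}\varepsilon,
$$
whose coefficients have nonzero sum over the class of some $g\in\mathbb N^4$ with $|g|\le N_0$.

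**Proof.** The value $\xi^g$ is constant on each class. By (6), a class meets $\mathbb N^4$ in a finite set. Summing coefficients over classes is therefore compatible with multiplying series.

*Step 1: Choosing an expansion.* The lattice $\Lambda$ contains no nonzero $(v,0)$ or $(0,v')$. Otherwise Cramer's rule would give one of tame norm, contradicting (5). Thus $\Lambda$ has rank at most two.

It follows that there is an invertible linear map $M$ with $v+Mv'=0$ on $\Lambda$, such that $dM$ has tame integer entries in the basis $u_k,u_{k+1}$ for some tame integer $d\ge1$. In rank zero take the identity, and in rank one take a rotation-dilation. In rank two the map is determined by $\Lambda$.

Let $t=(1,\theta)$, and define
$$
\omega_1(v,v')=\pm Q\,\delta(v+Mv'),
$$
with the sign chosen so that $\omega_1(0,t)\ge0$. This functional vanishes on $\Lambda$. By (5), its nonzero values on integer vectors of tame norm have tame reciprocals.

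Choose $u,u'\in\{u_k,u_{k+1}\}$ with $\omega_1(u,0)>0$ and $\omega_1(0,u')>0$. The first choice is possible because $\delta(u_k)$ and $\delta(u_{k+1})$ have opposite signs. The second is possible because $t$ is a positive combination of $u_k,u_{k+1}$, and $\omega_1(0,\cdot)$ vanishes on neither.

Expand the first sum of $\Phi(\theta)$ from $u$ and the second from $u'$. This gives
$$
\Phi(\theta)-\rho=G(\xi)-\varphi,\qquad G=\pm A\sum_v\ell(v)X^{(v,0)}\pm B\sum_{v'}\ell(v')X^{(0,v')}.
$$
Here $v$ ranges over the positive lattice points with slope strictly between $u$ and $\theta$, and $v'$ over those strictly between $u'$ and $\theta$. By (2), $\varphi$ is rational with $\operatorname{den}\varphi\le e^{5W^3Q}$. Since $Q\le e^W$, we have $\|G\|\le e^{4W}$, and (7) gives $|G(\xi)|\le1$. By construction, $\omega_1>0$ on the support of $G$.

*Step 2: A distant term of $G$ survives.* Let $Z$ be a sufficiently large tame number. We have $i_j/(WQ)\le|u_j|\le i_j/Q$ for $j\ge k$. So there are two convergents $u_j$ on the same side of $\theta$ as $u$ with $Z\le|u_j|\le W^5Z$. Each satisfies $0<\omega_1(u_j,0)\le1/Z$. We claim that $G$ has nonzero coefficient sum on the class of at least one of these $(u_j,0)$.

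Suppose not. Then for each of them there is a term $(0,v_j')$ of $G$ with
$$
Mv_j'=u_j,\qquad x^{i_j}=y^{m(v_j')},\qquad A\ell(u_j)=B\ell(v_j').
$$
The two vectors $v_j'$ are independent, so $\ell\circ M=\eta\ell$ with $\eta=B/A>0$. Thus $d\eta$ is a rational eigenvalue of the integer matrix $dM$, and hence a tame integer.

The vector $w=u_j-\eta v_j'$ lies in $d^{-1}\mathbb Z^2$ and satisfies $\ell(w)=0$. Write $v_j'=\beta u'+\beta't$ with $\beta,\beta'>0$. Then
$$
\beta\,\omega_1(0,u')\le\omega_1(0,v_j')\le1/Z,\qquad Q|\delta(w)|\le1/Z+\eta\beta.
$$
So $Q|\delta(w)|$ is at most $1/Z$ times a tame number that does not depend on $Z$.

Since $\ell(w)=0$, the two coordinates of $w$ have opposite signs or both vanish. Also $\delta(u_k)$ and $\delta(u_{k+1})$ have opposite signs, so (5) gives $Q|\delta(w)|\ge|w|/(2W^2)$. For large $Z$ this forces $|w|<1/d$, and so $w=0$. But then $m_j/i_j=\eta\log x/\log y$ for two different convergents, which is impossible. This proves the claim.

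*Step 3: Non-vanishing.* Let $D=(2W^8)^4$. Let $\mathcal B\subset\{0,\ldots,D-1\}^4$ contain one representative of each class that meets this cube. Consider any nonzero integer polynomial
$$
P(X,T)=\sum_{g\in\mathcal B}\sum_{\nu=0}^Dc_{g,\nu}X^gT^\nu .
$$
Order the classes by the linear functional
$$
\omega(g)=\omega_1(g)-\frac{\log\xi^g}{QZ^2},
$$
breaking ties by any translation-invariant total order on the torsion-free group $\mathbb Z^4/\Lambda$.

By (6), only finitely many terms of $G$ have $\omega$ below a given bound. So there is a least class on which $G$ has nonzero coefficient sum. Let $g_*$ be a term of $G$ in this class. Step 2 and (6) give $\omega(g_*)\le2W^8/Z$, and therefore
$$
0<\omega_1(g_*)\le2W^8/Z,\qquad |g_*|\le2W^{10}Z.
$$
The least class with nonzero sum in $X^gG^\nu$ is that of $g+\nu g_*$. These classes are distinct for distinct pairs $(g,\nu)$. Indeed, a coincidence with $\nu'>\nu$ would give $0<\omega_1(g-g')\le2DW^8/Z$. Since $|g-g'|\le4D$, Step 1 excludes this for large tame $Z$.

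The least of these classes with $c_{g,\nu}\ne0$ therefore has nonzero coefficient sum in $P(X,G)$. It has a representative in $\mathbb N^4$ of tame norm.

*Step 4: Choosing $P$.* Put $N=W^8D$. Require that, in each class, the coefficients of $P(X,G)$ of degree below $N$ sum to zero. These exponents are covered by $(W^8+1)^4\le D$ translates of the cube, and each translate meets $|\mathcal B|$ classes. Thus there are at most $D|\mathcal B|$ equations in $(D+1)|\mathcal B|$ unknowns.

Cramer's rule gives a nonzero integer solution whose entries have tame bit length. Let $E=P(X,G)$, so that $\log\|E\|$ has a tame upper bound. By (7) and the mean value theorem, for a tame $D'$,
$$
|E(\xi)|\le e^{D'-W^5DQ},\qquad |E(\xi)-P(\xi,\varphi)|\le e^{D'}\varepsilon .
$$
The rational number $P(\xi,\varphi)$ has denominator at most $e^{13W^3DQ}$. It must therefore vanish, and $|E(\xi)|\le e^{D'}\varepsilon$. Step 3 supplies the required class. ∎

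It remains to show that $E(\xi)$ cannot be this small at every scale. The obstacle is that different classes may have nearly equal values $\xi^g$.

### 6.4 Multiplicatively Dependent Bases

Suppose that $x$ and $y$ are multiplicatively dependent. Then $x=z^{\lambda_1}$ and $y=z^{\lambda_2}$, for a rational $z\in(0,1)$ and positive integers $\lambda_n\le2W$. In particular $z\le e^{-1/(2W^2)}$. Write $\xi^g=z^{\lambda(g)}$, where $\lambda(v,v')=\lambda_1i(v)+\lambda_2m(v')$.

**Lemma 5.** For every tame $H\ge W$, there is a scale at which no $g\in\mathbb Z^4$ has both $|g|\le H$ and $0<|\lambda(g)|\le H$.

**Proof.** Take three scales $Q_1<Q_2<Q_3$ with successive ratios in $[S,WS]$, where $S=H^{13}$. Suppose that each has such a vector $g_j=(v_j,v_j')$. The last bound in (5) forces $v_j\ne0$. Since $\det(v,w)=\delta(v)i(w)-i(v)\delta(w)$, the other bounds give
$$
H^{-6}Q_{j'}/Q_j\le|\det(v_j,v_{j'})|\le H^4Q_{j'}/Q_j\qquad(j<j').
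$$
Put $d_1=\det(v_2,v_3)$, $d_2=\det(v_3,v_1)$ and $d_3=\det(v_1,v_2)$, so that $\sum d_jv_j=0$. We have $|d_1|,|d_3|\le H^5S$ and $|d_2|\ge H^7S$. Hence $\sum d_j\lambda(g_j)$ is nonzero and tame.

This sum equals $\lambda_2m(w)$, where $w=\sum d_jv_j'$ has tame norm at the first scale. This contradicts the last bound in (5). ∎

Apply Lemma 4 with $\Lambda=\{0\}$, and put $N_1=W^7N_0$. If some $g\notin\Lambda$ has $|g|\le2N_1$ and $\lambda(g)=0$, add it to the span. Then reapply the lemma with $D_1=2N_1$, and update $N_0$ and $N_1$. The rank is at most two, so this happens at most twice.

All resulting values of $W^3N_1$ are below one tame bound $H$ that does not depend on the scale. Carry out the procedure at the scale given by Lemma 5 for this $H$.

Truncate the final $E$ at degree $N_1$. By (6), the truncation contains all of the nonzero class from Lemma 4, whose members in $\mathbb N^4$ have norm at most $W^5N_0$. Distinct classes in the truncation have exponents $\lambda(g)$ more than $H$ apart. The coefficients are integers whose absolute values sum to at most $e^{N_1}$, and $e^{N_1}z^H<1/2$.

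The nonzero class with the smallest exponent therefore dominates. By (6) and (7),
$$
|E(\xi)|\ge\tfrac12e^{-W^3N_0Q}-e^{N_0-W^4N_0Q}>e^{N_0}\varepsilon .
$$
This contradicts Lemma 4.

### 6.5 Multiplicatively Independent Bases

We use the following consequence of Matveev's theorem [19]; see also [20, Theorem 9.4]. Let $\beta_1,\beta_2,\beta_3$ be nonzero elements of a number field of degree at most $D$, where $D\ge2$, with absolute logarithmic heights at most $D$. Let $e_j$ be integers with $|e_j|\le\exp D$. Then either $\prod\beta_j^{e_j}=1$ or $|\prod\beta_j^{e_j}-1|\ge\exp(-D^{O(1)})$, with an effective absolute constant.

**Lemma 6.** Let $x,y$ as in Theorem 2 be multiplicatively independent, and let $D\ge W$. Let $\psi\in\mathbb Z[T]$ have $\psi(0)\ne0$, degree at most $D$, and sum of absolute coefficients at most $e^D$. If the integers $e_1,e_2$ satisfy $D^4\le\max|e_j|\le e^D$, then $|\psi(x^{e_1}y^{e_2})|\ge\exp(-D^{O(1)})$.

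**Proof.** Put $\zeta=x^{e_1}y^{e_2}$. For some two primes, the valuations of $x$ and $y$ form a nonsingular integer matrix with entries at most $2W$ in absolute value. By Cramer's rule, one valuation of $\zeta$ has absolute value at least $D^4/(4W)$. The numerator or denominator of $\zeta$ thus exceeds $e^D$, so $\psi(\zeta)\ne0$.

Every root $\beta$ of $\psi$ has degree and logarithmic height at most $D$, and $|\beta|\ge e^{-D}/2$. Apply Matveev's bound to $\zeta/\beta$, and multiply over the roots. ∎

We now derive a contradiction in three steps.

*Step 1: A polynomial relation at every scale.* Take $E$ from Lemma 4 with $\Lambda=\{0\}$. Its lowest degree $\nu$ is at most $N_0$. Set $D_2=25W^{24}N_0$ and $N_2=W^8D_2$. We seek integer polynomials $f$ and $U$, of degrees below $D_2$ and $N_2-\nu$ respectively, such that $f-UE$ has no term of degree below $N_2$.

The number of equations exceeds the number of coefficients of $U$ by at most $\nu N_2^3$. The polynomial $f$ has at least $D_2^4/24>\nu N_2^3$ coefficients. Hence there is a nonzero solution with entries of tame bit length. We have $f\ne0$, because $UE$ has a term of degree below $N_2$ whenever $U\ne0$.

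By (7), $|f(\xi)|\le e^{D'}(\varepsilon+e^{-W^5D_2Q})$ for a tame $D'$. The denominator bound in (7) then gives $f(\xi)=0$.

*Step 2: Eliminating one variable.* Take such relations $f,f'$ at two scales $Q,Q'$, with $Q'/Q$ tame and larger than $8W^2D_2^2$. The change of basis is an automorphism of the Laurent polynomial ring. It turns $f'$ into a polynomial of tame degree in the variables of the first scale.

Suppose that $f$ and $f'$ had a common factor that is not a monomial. The difference of two of its exponents would be a nonzero vector of norm at most $2D_2$ at both scales. For a nonzero half $v$ of this vector, (5) would give $Q'/(4WD_2)\le|i(v)|\le2WD_2Q$, which is false.

After monomial factors are removed, $f$ and $f'$ are therefore coprime. If one of them is free of $X_4$, call it $R$. Otherwise let $R$ be their resultant in $X_4$. In either case $R\in\mathbb Z[X_1,X_2,X_3]$ is nonzero and $R(\xi)=0$. For a tame $D_3\ge W$, its degree is at most $D_3$ and its absolute coefficients sum to at most $e^{D_3}$.

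*Step 3: No such $R$ exists.* Let $H$ be a large tame number. Call a nonzero $g\in\mathbb Z^3\times\{0\}$ *resonant* if $|g|\le2D_3$ and $|\log\xi^g|\le H$. By (5), a resonant vector has third coordinate $g_3\ne0$. If $g$ and $g'$ are resonant, then $g''=g_3'g-g_3g'$ has the form $(v,0)$, and both $|g''|$ and $\log\xi^{g''}$ are tame. So $g''=0$ by (5).

All resonant vectors are thus multiples of one primitive vector $\bar g$. If there are none, take $\bar g=(0,0,1,0)$. Choose its sign so that $\zeta=\xi^{\bar g}<1$.

Let $g_0$ maximize $\xi^g$ on the support of $R$. The terms with exponents in $g_0+\mathbb Z\bar g$ sum to $\xi^{g_0}\psi(\zeta)$, where $\psi\in\mathbb Z[T]$ has degree at most $2D_3$ and $\psi(0)\ne0$. Every other exponent in the support has $\xi^g\le e^{-H}\xi^{g_0}$. Since $R(\xi)=0$, we obtain $|\psi(\zeta)|\le e^{D_3-H}$.

The exponent of $y$ in $\zeta$ has absolute value at least $Q/W$, and both exponents have absolute value at most $e^{2W}$. Lemma 6, with $D=2D_3$, gives $|\psi(\zeta)|\ge\exp(-D_3^{O(1)})$. This bound does not depend on $H$, so a large tame $H$ gives a contradiction.

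Lemma 3 and Theorem 2 are proved. ∎

## 7 Sources with Very Unequal Frequencies

We return to the notation of Section 5.2, with $x=p_1$ and $y=p_2$. Let $c_0$ be a large absolute integer. The exponents in the estimates below do not depend on $c_0$.

Exact evaluation of $F$ at $W^{\pm c_0}$ decides whether $\kappa\le W^{c_0}$. If so, Algorithm 1 takes polynomial time. Otherwise we may assume, by symmetry, that $\theta^*>W^{c_0}$. Put $\Theta=\lfloor\theta^*\rfloor$. As in (4),
$$
\sum_{m\ge M,\ i\le m}\mu_2(i,m)\le\exp(W^2-M/W^2).\tag{8}
$$

If $p_1=0$, then $\gamma+F_1$ is integer-valued and jumps only at integers, while $0<F_2<1$ beyond $W^{c_0}$. So $\theta^*$ is the least integer $k$ with $\gamma+F_1(k+)>0$, and binary search finds it. Assume from now on that $p_1>0$.

### 7.1 Structure of the Optimal Ratio

**Lemma 7.** (a) The point $u$ at which $F_1$ crosses $-\gamma$ has denominator $W^{O(1)}$, and $|u-\theta^*|\le1$.

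(b) The number $\theta^*$ has $O(\log W)$ convergents. All of them are integer combinations, with coefficients $W^{O(1)}$, of $O(1)$ lattice points.

**Proof.** Put $u_{-1}=(0,1)$, and let $u_0=(1,\Theta),u_1,\ldots$ be the convergents of $\theta^*$. Suppose that $u_k\ne\theta^*$ and that its *gap* $g_k=m_{k+1}/m_k$ is at least $W^{C_1+5}$, with $C_1$ specified below.

Let $f$ be the value of $F_2$ at $u_k$ on the side facing $\theta^*$, with $f=0$ for $k=-1$. By (8),
$$
|F_2(\theta^*\pm)-f|\le\eta:=\exp(W^2-m_{k+1}/W^2).
$$
In particular $f-\gamma\ge F_1(\theta^*-)-\eta>0$, so $F_1$ crosses $f-\gamma$ at some point $\vartheta$. The $\mu_1$-mass strictly between $\vartheta$ and $\theta^*$ is at most $\eta$. Since $\mu_1(i,m)\ge e^{-Wi}$, every fraction strictly between them has denominator above $I=m_{k+1}/W^4$. It follows that $|\vartheta-\theta^*|\le1$.

The substitution $m=m'+(\lfloor\vartheta\rfloor-1)i$ moves $\vartheta$ into $[1,2)$. It preserves the form of $F_1$, up to a new $\ell$ and an additive constant with denominator at most $e^{4W}$. By (2) and (3), Theorem 2 applies with $B=0$, $h=8Wm_k$, and $W^2$ in place of $W$. Hence, for an absolute $C_1$,
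$$
d:=\operatorname{den}\vartheta\le W^{C_1}m_k\le I/4 .
$$
The case $k=-1$, whose gap is $\Theta$, proves (a).

If $\vartheta\ne\theta^*$, take a fraction on the side of $\vartheta$ facing $\theta^*$, at distance $1/(dd')$ from $\vartheta$, with denominator $d'\in(I-d,I]$. It cannot lie strictly between them. Therefore $|\theta^*-\vartheta|\le1/(dd')<1/(2d^2)$. By Legendre's criterion [23], $\vartheta$ is a convergent $u_{k'}$ of $\theta^*$, and then $i_{k'+1}\ge d'-d\ge I/2$.

All convergents of nonnegative index have slope in $[\Theta,\Theta+1]$. So in either case $\vartheta=u_{k'}$ with
$$
i_{k'}\le2W^{C_1}(\Theta/g_k)\,i_{k+1},
$$
and, unless $u_{k'}=\theta^*$,
$$
g_{k'}\ge g_k/W^{C_1+5},\qquad i_{k'+1}\ge\Theta\,i_{k+1}/W^5\ge\sqrt\Theta\,i_{k+1}.
$$

Iterate from $k=-1$. By (3), $\operatorname{den}\theta^*\le\Theta^{C_2}$ for an absolute $C_2$, so there are at most $2C_2+1$ steps. For $c_0\ge(2C_2+2)(C_1+5)$, the gap condition holds throughout. The iteration therefore ends at $\theta^*$.

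It divides the convergents into $O(1)$ runs $u_{k+1},\ldots,u_{k'}$, each with $i_{k'}/i_{k+1}\le W^{O(1)}$. Each run has $O(\log W)$ members. They are combinations of $u_k$ and $u_{k+1}$ with nonnegative integer coefficients at most $i_{k'}/i_{k+1}$. ∎

We compute the point $u$ of Lemma 7(a) by binary search for its integer part, followed by Stern–Brocot search. This takes polynomial time, since only $F_1$ is evaluated, at denominators $W^{O(1)}$.

If $p_2=0$, then $\theta^*=u$. The same holds if $\gamma+F_1(u+)>0$, because (2) and (8) show that this number then exceeds $F_2(u+)$. It remains to treat the case
$$
p_2>0,\qquad \gamma+F_1(u+)=0.
$$
We test whether $x$ and $y$ are multiplicatively dependent by trying all exponents up to $2W$.

### 7.2 Independent Drop Probabilities

Choose $u'$ with $\det(u,u')=1$ and $i(u)<i(u')\le2i(u)$. The slopes of $v_t=u'+tu$ lie in $(u,\lfloor u\rfloor+1)$ and decrease to $u$. For integers $0\le t\le e^{2W}$, put
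$$
U_t=\sum_{j\ge t}\mu_1(v_j),\qquad V=\sum_{m>\lfloor u\rfloor}\mu_2(1,m).
$$
We claim that $F(v_t+)$, and $F(v_{t-1}-)$ for $t\ge1$, both have the sign of $U_t-V$.

Since $\gamma+F_1(u+)=0$, each of these numbers equals $U_t-V$, plus $\mu_1$-masses with $i\ge2i(v_t)-2i(u)$, minus $\mu_2$-masses with $m>2\lfloor u\rfloor$. We have $U_t\ge x^{i(v_t)}$ and $V\ge y^{\lfloor u\rfloor+1}$. The extra masses therefore total at most $e^D(U_t^2+V^2)$, where $D=W^{O(1)}$.

Summing the series shows that $U_t/V$ is $x^{i(v_t)}y^{-\lfloor u\rfloor}$ times a rational of bit length $W^{O(1)}$. For large $c_0$, Lemma 6 with a linear polynomial gives
$$
|U_t-V|\ge e^{-D'}\max(U_t,V),\qquad D'=W^{O(1)}.\tag{9}
$$
By (8), $V\le F_2(u+)<e^{-D-D'}/4$. If $U_t$ is also at most $e^{-D-D'}/4$, then (9) outweighs the extra masses. Otherwise $U_t>F_2(u+)$, and all the signs are positive. This proves the claim.

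The sequence $U_t$ decreases. It exceeds $V$ at $t=0$ and is below $V$ at $t=\lfloor e^{2W}\rfloor$. Hence $\theta^*=v_t$ for the last $t$ with $U_t>V$. Binary search finds this $t$, and by (9) each comparison needs $\log(U_t/V)$ to only polynomially many bits.

### 7.3 Dependent Drop Probabilities

Write $x=z^{\lambda_1}$ and $y=z^{\lambda_2}$ as in Section 6.4. We find the partial quotients of $\theta^*$ one at a time by binary search. By (3), this takes polynomially many sign tests of $F(v\pm)$. Here $v=(1,t)$ or $v=tu_k+u_{k-1}$, with $t$ of $O(W)$ bits.

For positive lattice points $w,w'$ with determinant $\pm1$, put $X=x^{i(w)}$ and $X'=x^{i(w')}$. The $\mu_1$-masses on the ray of $w$ and strictly between the two rays are, respectively,
$$
\frac{A\ell(w)X}{(1-X)^2},\qquad \frac{AXX'}{(1-X)(1-X')}\left(\frac{\ell(w)}{1-X}+\frac{\ell(w')}{1-X'}\right).
$$
The formulas for $\mu_2$ are analogous, and also allow $w'=(0,1)$. This gives $F_2$ at an integer slope, where $F_1$ has $O(W)$ bits.

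Follow the chain $u_0,\ldots,u_k,v$ with these formulas and clear the positive denominators. The sign test becomes that of a sum $\sum_jc_jz^{e_j}$ with integer coefficients. By Lemma 7(b), there are $D=W^{O(1)}$ and $R=O(1)$ such that $\sum|c_j|\le e^D$, and all $e_j$ are integer combinations of the same $R$ integers, with coefficients at most $D$ in absolute value. The sum thus has polynomially many terms and can be expanded in polynomial time.

There is an $H\in[D,W^{O(1)}]$ such that no difference of exponents lies in $(H,W^4H]$. Otherwise we could select $R+1$ positive differences, each more than $(R+1)!(2D)^R$ times the preceding one. By Cramer's rule they would satisfy a nontrivial integer relation with coefficients at most $R!(2D)^R$. This is impossible, since the largest difference involved would dominate.

Read such an $H$ from the list of differences. The exponents split into clusters of width at most $H$, separated by more than $W^4H$. Evaluate each cluster exactly, after factoring out its lowest power of $z$.

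Relative to that power, a nonzero cluster has absolute value at least $e^{-WH}$. All later clusters together have absolute value at most $e^{D-W^2H/2}<e^{-WH}$. The first nonzero cluster therefore determines the sign, and the sum is zero if there is none.

Every sign test takes polynomial time. This completes the proof of Theorem 1. ∎

## 8 Conclusions

For two sources with rational parameters, an exactly optimal non-idling open-loop schedule can be computed in time polynomial in the input length and in $1/(1-\max_np_n)$. The schedule is cyclic and runs with one counter. Its length is polynomial in the same quantities and in the ratio of the two transmission frequencies.

We have not shown polynomial running time for drop probabilities exponentially close to one. The true growth of the cycle length for bounded $\Gamma$ and $\kappa$, which lies between $\Omega(L)$ and $L^{O(1)}$ in the worst case, is not determined here. Our reduction to one variable also does not extend to three or more sources.
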